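# The Optimal Number of Labels for Sequential Decisions on Language Model Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

An update of a language model is to be declared improved, worsened or negligible on a pool of $N$ prompts, with error probability at most $\alpha$, from a cheap judge and costly human labels. Zhou, Xie and Liu found the smallest expected number of draws with replacement, as $\alpha\to0$, among procedures that bet on one prediction-powered estimate. We find the smallest expected number of labels among all valid procedures. It equals the value of an explicit design problem up to a relative error of order $\log L/\sqrt L+\log N/(\Delta\sqrt N)$, where $L=\log(1/\alpha)$ and $\Delta$ is the distance to the decision boundary. The bound is uniform over judges and over the fraction of the pool that must be labelled. It is attained by Poisson sampling with a product of prediction-powered estimates of exponentiated outcomes. When the judge is miscalibrated in an unknown continuous way, a refitted procedure remains asymptotically optimal. Even for a calibrated judge, the design with the largest growth rate per draw can use twice the optimal number of labels.

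## 1 Introduction

Before a new version of a language model replaces the old one, someone must decide whether its accuracy on a pool of prompts has risen, fallen or moved by at most a tolerance. A second model can judge every response, but only human labels establish the answer. We ask how many labels this decision requires if its error probability must be at most $\alpha$, however wrong the judge may be.

Zhou, Xie and Liu (2026) formulate this problem and propose SOLD, which draws prompts with replacement and bets on a prediction-powered estimate. Their Theorems 2 and 3 show that SOLD needs $\{1+o(1)\}\log(1/\alpha)/\Gamma_D$ draws in expectation as $\alpha\to0$, where $\Gamma_D$ is an optimal growth rate, and that no procedure betting on the same estimate needs fewer. Three questions remain. The first is the number of labels. In their limit the number of draws diverges while the number of labels cannot exceed $N$, and their conversion between the two requires a pool much larger than the sample. The second is whether other procedures do better. They report a slightly larger growth rate for a wider class of tests, but this is again a rate per draw. The third is optimality when the judge is refitted to the labels. Their discussion leaves open both label bounds at a fixed level and a matching lower bound under refitting.

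Most work with a fixed budget aims at a small variance (Neyman, 1934; Angelopoulos et al., 2023; Zrnic and Candès, 2024), including the audit of model updates by Gui et al. (2026). Among sequential methods, Hsu and Shekhar (2026) choose prompts by the growth rate of one step, and Spertus et al. (2024) choose strata and bets to shorten a stratified test. Ham et al. (2026) obtain first-order optimal costs for two simple hypotheses with independent items. Shekhar et al. (2023) give valid adaptive audits without replacement. Closest to our lower bound, Shekhar and Ramdas (2026) bound the width of confidence intervals through the large-deviation rate function for sampling without replacement, and match the bound up to constants in certain regimes. Their sample is uniform and of fixed size, and their lower bound concerns $\log(1/\alpha)\gg\log N$. None of these results determines the label cost of the best adaptive procedure on a finite pool.

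We determine this cost. Suppose that the outcomes are generated independently from distributions $F=(F_x)$, which may all be different. We define a number $n_F(L)$ by a design problem and show that any valid procedure is unlikely to decide with appreciably fewer than $n_F(L)$ labels, even if it knows $F$. Our procedure, Poisson Labelling in Adaptive Rounds (POLAR), attains this number when the judge supplies $F$ (Theorem 1). Both bounds hold at finite $N$ and $\alpha$, with no relation required between them. With refitting, POLAR attains the same bound asymptotically for a miscalibrated judge (Theorem 2). The optimum never exceeds the cost given by growth rates per draw, and it can be much smaller (Proposition 3).

The lower bound uses a change of measure, as in Chernoff (1959) and Garivier and Kaufmann (2016). The difficulty in a finite pool is that the least favourable null distribution depends on which prompts are labelled, and there are $2^N$ possibilities. We show that $O(\varepsilon^{-10})$ null distributions serve all of them up to a relative error $\varepsilon$, whatever $N$ and $F$ are.

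Section 2 describes the problem and POLAR, Section 3 states the results, and Section 4 discusses their scope. The supplement contains all proofs.

## 2 Methodology

### 2.1 Problem setup

We use the model of Zhou et al. (2026). Prompt $x\in\{1,\dots,N\}$ has an outcome $y_x\in\{-1,0,1\}$, the correctness of the new version minus that of the old, and $\theta=N^{-1}\sum_xy_x$. Prompts whose outcome is known to be zero are deleted, and the tolerance $\delta$ is rescaled accordingly. We assume that $N\ge2$ and $0<\delta\le\delta_0<1$. Throughout, $C$, $C_0$, $c$ and $\varepsilon_0$ are positive constants that depend only on $\delta_0$, and $C$ and $c$ may change between occurrences.

The update is improved if $\theta>\delta$, worsened if $\theta<-\delta$ and negligible otherwise. The decisions are made through the null hypotheses $H_0^{(k)}:\sigma_k\sum_xy_x\le\tau_k$, where
$$
(\sigma_k,\tau_k)=(1,N\delta),\ (-1,N\delta),\ (-1,-N\delta),\ (1,-N\delta)\qquad\text{for }k=1,2,3,4.
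$$
Let $K(D)$ be $\{1\}$, $\{2\}$ or $\{3,4\}$ when the decision $D$ is improved, worsened or negligible. If $D$ is wrong, then $H_0^{(k)}$ holds for some $k\in K(D)$. Conversely, $D$ is wrong if one of these hypotheses holds strictly.

A *procedure* chooses prompts by any adaptive, randomised rule, observes their outcomes, and stops with a decision or with none. It has *level* $\alpha$ if, for every fixed $y$, it makes a wrong decision with probability at most $\alpha$. Its cost $T$ is the number of distinct prompts labelled. SOLD, with or without refitting, is such a procedure.

To measure cost, let the outcomes $Y_x\sim F_x$ be generated independently, once. Point masses are allowed. The judge supplies distributions $\mathbf p(x)$ and is calibrated if $F_x=\mathbf p(x)$. Let $T^\star(F,\alpha)$ be the infimum of $\mathbb E_F[T]$ over procedures of level $\alpha$ that always decide, including those that know $F$.

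Write $m(F_x)$ for the mean of $F_x$, and put
$$
\mu=\frac1N\sum_xm(F_x),\qquad \Delta=\big||\mu|-\delta\big|,\qquad L=\log(1/\alpha).
$$
We assume that the gap $\Delta$ is positive, and write $D$ for the decision that is correct at $\theta=\mu$. For $k\in K(D)$, the margin $g_k=\sigma_kN\mu-\tau_k$ lies in $[N\Delta,2N]$.

### 2.2 A prediction-powered test for Poisson samples

Whenever we treat one test, we replace $y$ by $\sigma_ky$, reflect $F$ accordingly and drop $k$. The null hypothesis is then $\sum_xy_x\le\tau$.

A *design* is a vector $q\in(0,1]^N$. Poisson sampling selects each prompt $x$ independently with probability $q_x$. A *bet* consists of a number $\eta>0$ and centres $b_x\in[-1,1]$. With $z_x=\eta(y_x-b_x)$, the wealth is
$$
W=\exp\Big\{\eta\Big(\sum_xb_x-\tau\Big)\Big\}\prod_{x\text{ selected}}\Big(1+\frac{e^{z_x}-1}{q_x}\Big).\tag{1}
$$
Apart from the factor $e^{-\eta\tau}$, this is the product over the pool of the inverse-probability-corrected estimates of $e^{\eta y_x}$, with $e^{\eta b_x}$ as the prediction. The bet is *safe* if no factor can be negative, that is, if
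$$
q_x\ge1-e^{-\eta(1+b_x)}\quad\text{for every }x.\tag{2}
$$
This is the finite-pool counterpart of the safety floor of Zhou et al. (2026).

Put $A_q(z)=1+(1-q)(1-e^{-z})/q$. Let $V_x=A_{q_x}(z_x)$ if $x$ is selected and $V_x=e^{-z_x}$ otherwise. Then
$$
W=\exp\Big\{\eta\Big(\sum_xy_x-\tau\Big)\Big\}\prod_xV_x.\tag{3}
$$
For fixed $y$ and a safe bet, the $V_x$ are independent and nonnegative with mean one. Hence $\mathbb E[W]\le1$ under the null hypothesis.

### 2.3 Labelling design and bet

Prompt $x$ lowers the expected logarithm of (3) by $-\mathbb E\log V_x=\rho_{q_x}(z_x)$, where
$$
\rho_q(z)=-q\log A_q(z)+(1-q)z=\int_0^z\Big\{1-\frac1{A_q(u)}\Big\}\,du\ \ge0.\tag{4}
$$
Under $F$ the expected log-wealth, which we call the *evidence*, is therefore $\eta g-R$, with
$$
R=R_F(q,\eta,b)=\sum_x\mathbb E_F\,\rho_{q_x}\{\eta(Y_x-b_x)\}.
$$
A *plan* consists of one design and a safe bet $(\eta_k,b_k)$ for each $k\in K(D)$. Its *size* is $\sum_xq_x$. Define
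$$
n_F(L)=\inf\Big\{\sum_xq_x:\ \text{the plan has }\eta_kg_k-R_k\ge L\text{ for all }k\in K(D)\Big\}.\tag{5}
$$
Taking $q_x=1$ and large $\eta_k$ shows that $n_F(L)\le N$.

To absorb sampling noise, we *inflate* a plan by $\varepsilon>0$. This keeps the bets and replaces the design by
$$
q_x^+=\min\{1,(1+\varepsilon)q_x+\varepsilon v\},\qquad v=\min\{1,2\max_k\eta_k\}.\tag{6}
$$

### 2.4 Three-way decision

POLAR has a parameter $\varepsilon$ and runs in rounds $j=1,\dots,N$, with thresholds $L_j=L+j\log2$. Each round has three steps.

1. Choose working distributions $\hat F$, with decision $\hat D$ and gap $\hat\Delta>0$, or skip the round. The default is $\hat F_x=\mathbf p(x)$.
2. Choose a plan for $\hat F$ with evidence at least $(1+\varepsilon)L_j$ for each test and size at most $(1+\varepsilon)\,n_{\hat F}\{(1+\varepsilon)L_j\}$. Inflate it by $\varepsilon$.
3. Draw a new Poisson sample, reusing any labels already known. Declare $\hat D$ if the wealth (1) is at least $e^{L_j}$ for every $k\in K(\hat D)$.

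If no round gives a decision, POLAR labels the whole pool and reports the correct one.

**Proposition 1 (Validity).** *POLAR has level $\alpha$, however $\hat F$ is chosen from earlier labels and whenever labelling is abandoned.*

## 3 Theoretical analysis

Section 3.1 interprets the design problem (5). Section 3.2 shows that its value is the optimal number of labels, Section 3.3 treats refitting, and Section 3.4 compares the result with SOLD.

### 3.1 Optimal design

For distributions $F_x$ and $G_x$, put $H_x=q_xF_x+(1-q_x)G_x$. Their weighted Jensen–Shannon divergence is
$$
\mathrm{JS}_{q_x}(F_x,G_x)=q_x\mathrm{KL}(F_x\|H_x)+(1-q_x)\mathrm{KL}(G_x\|H_x).
$$

**Proposition 2 (Form of the design problem).**

*(a) For every design $q$ and every $\gamma>0$, with $\min\emptyset=\infty$,*
$$
\sup_{(\eta,b)\ \mathrm{safe}}\{\eta\gamma-R_F(q,\eta,b)\}
=\min_G\Big\{\sum_x\mathrm{JS}_{q_x}(F_x,G_x):\sum_x(1-q_x)\{m(F_x)-m(G_x)\}\ge\gamma\Big\}.
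$$

*(b) For fixed $(\eta_k)$, problem (5) is convex in the variables $q_x$ and $(1-q_x)e^{\eta_kb_{k,x}}$. If $F_x$ is constant on the cells of a partition, it suffices to consider plans that are constant on the cells.*

In (a) with $\gamma=g$, the distributions $G_x$ describe unlabelled outcomes poor enough to make the null hypothesis true. The divergence measures how hard it is to hide them from the sample. When $F_x$ and $q_x$ do not depend on $x$, it is the classical rate function for sampling without replacement (Dembo and Zeitouni, 1998, Section 2.1.3; Shekhar and Ramdas, 2026). The duality is analogous to that of Honda and Takemura (2010) for independent sampling. By (b), computing a plan requires a search over at most two scalars and a convex programme.

### 3.2 Lower bound and achievability

**Theorem 1 (Optimal number of labels).** *There are constants $C_0$, $C$ and $\varepsilon_0$ for which the following holds for every $N$ and $F$. In (a) and (b), suppose that $L\ge2$ and*
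$$
C_0\Big(\frac{\log L}{\sqrt L}+\frac{\log N}{\Delta\sqrt N}\Big)\le\varepsilon\le\varepsilon_0.\tag{7}
$$

*(a) Every procedure of level $\alpha$ satisfies*
$$
\Pr\nolimits_F\{D\text{ is declared and }T\le(1-C\varepsilon)\,n_F(L)\}\le\varepsilon.
$$
*If it decides with probability at least $1-\varpi$, then $\mathbb E_F[T]\ge(1-\varpi-C\varepsilon)\,n_F(L)$.*

*(b) POLAR with $\hat F=F$ and plans fixed in advance has $\mathbb E_F[T]\le(1+C\varepsilon)\,n_F(L)$. Consequently,*
$$
\Big|\frac{T^\star(F,\alpha)}{n_F(L)}-1\Big|\le C\varepsilon.
$$

*(c) If $\Delta\sqrt N\ge C\log N$, then $n_F(L)/C\le T^\star(F,\alpha)\le C\,n_F(L)$ for every $\alpha\le1/3$.*

Part (a) places no restriction on the estimate, the sampling scheme or the use of the judge. It bounds $T$ in probability as well as in expectation. The constants do not depend on $F$, so they do not deteriorate as the judge becomes confident. The theorem covers vanishing sampling fractions, fractions close to one, and designs that label part of the pool completely and the rest sparsely. The second term in (7) ensures that the realised mean $\theta$ is close to $\mu$ on the scale of the gap.

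### 3.3 Optimality with refitting

Let $\Lambda=\min(L,N)$ and $\varepsilon=\Lambda^{-1/8}$. Before labelling, partition the pool into at most $\Lambda^{1/4}$ cells, for example by a grid on $\mathbf p(x)$. *Refitted POLAR* starts each round with a new pilot of $\lceil\Lambda^{7/8}\rceil$ independent uniform draws, whose labels count towards $T$. It takes $\hat F_x$ to be the empirical distribution of the pilot outcomes in the cell of $x$, and any common distribution in a cell that the pilot misses. It skips the round if $\hat\Delta<\varepsilon$, and otherwise uses a plan that is constant on the cells.

For a fixed $y$, let $F^y_x$ be the empirical distribution of all outcomes in the cell of $x$. Let $\bar F_x$ be the average of $F$ over that cell. Write $\omega(F,F')=N^{-1}\sum_x\mathrm{TV}(F_x,F'_x)$ for the average total variation distance.

**Theorem 2 (Refitting).** *Refitted POLAR has the following properties.*

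*(a) If $\Lambda\ge C$, then for every fixed $y$ with $\big||\theta|-\delta\big|\ge2\Lambda^{-1/8}$,*
$$
\mathbb E[T\mid y]\le(1+C\Lambda^{-1/8})\,n_{F^y}(L).
$$

*(b) Let $\alpha\to0$ and $N\to\infty$ at any relative rates. If $\Delta$ stays bounded away from zero and $\omega(F,\bar F)\to0$, then*
$$
\frac{\mathbb E_F[T]}{n_F(L)}\to1,\qquad\frac{\mathbb E_F[T]}{T^\star(F,\alpha)}\to1.
$$

Part (a) needs no model for the outcomes. The condition on $\omega$ in (b) holds if $F_x=f\{\mathbf p(x)\}$ for a fixed unknown continuous $f$ and the mesh of the grid tends to zero, because $f$ is uniformly continuous on the simplex. Such miscalibration therefore costs nothing to first order, even against procedures that know $f$.

### 3.4 Comparison with SOLD

SOLD uses predictions $\tilde m_x\in[-1,1]$ with average $\tilde\mu$, and draws $x$ with probability $r_x/N$. It multiplies its wealth by
$$
1+\lambda\{\tilde\mu-\tau/N+(Y_x-\tilde m_x)/r_x\}.\tag{8}
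$$
The bet $\lambda\ge0$ must keep (8) nonnegative for every outcome. If $\lambda>0$, then $r_x=0$ is permitted only where $\tilde m_x=-1$. The growth rate under $F$ is the expected logarithm of (8).

**Proposition 3 (Labels and draws).** *Suppose that such a design and its bets, or a random choice among finitely many of them, give every test in $K(D)$ an expected growth rate of at least $\Gamma>0$ under $F$. If $r$ is the mean design, then*
$$
n_F(L)\le\sum_x\big\{1-e^{-Lr_x/(N\Gamma)}\big\}<\frac L\Gamma.\tag{9}
$$

When $F$ consists of point masses, this applies to the rate $\Gamma_D$ of Zhou et al. (2026). The middle term of (9) is the expected number of distinct prompts in a Poisson number of draws with mean $L/\Gamma$. Two examples show how far the optimum can lie below these bounds.

*A calibrated judge.* Let $F_x$ be uniform on $\{-1,1\}$ for a fraction $\beta$ of the prompts and the point mass at zero for the others. Take $\delta=\beta^3$ and $L=N\beta^{7/2}$. Let $\beta\to0$, with $N$ growing fast enough that the left side of (7) tends to zero. The update is negligible, and its two tests are symmetric.

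Put $t=\lambda/(1+\lambda\delta)$, so that nonnegativity of (8) means $r_x\ge t$. For given $t$, the growth rate is largest with $r_x=t$ on the certain prompts and $r_x=r_1=\{1-(1-\beta)t\}/\beta$ on the others. It then equals
$$
-\log(1-t\delta)+\frac{\beta r_1}2\log\Big(1-\frac{t^2}{r_1^2}\Big)\le\frac{t\delta}{1-\delta}-\frac{\beta^2t^2}2.
$$
At $t=\beta$ the left side is $\{1+o(1)\}\beta^4/2$. Hence the maximiser has $t\sim\beta$ and $\Gamma\sim\beta^4/2$, and the middle term of (9) is $\{2+o(1)\}N\sqrt\beta$.

Now take $b_x=0$ and $\eta=\sqrt\beta$, with $q_x=1-e^{-\eta}$ on the certain prompts and $q_x=1$ on the others. This plan has $R=0$ and evidence $L$, so $n_F(L)\le N(\beta+\sqrt\beta)$. In $L/\Gamma$ draws, the fixed growth-optimal design thus uses at least $2-o(1)$ times the optimal number of labels.

*An underconfident judge.* Let half of the outcomes equal $1$ and half equal $-1$, and let $\tilde m_x=y_x/2$. Here $t\le1$. By the inequality $\log(1-u)\le-u-u^2/2$ and the Cauchy–Schwarz inequality, every growth rate is at most
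$$
\frac{t\delta}{1-\delta}-\frac{t^2}{32}\le\frac{8\delta^2}{(1-\delta)^2}.
$$
The lower bound of Zhou et al. (2026) is therefore at least of order $L/\delta^2$ for small $\delta$, however large the pool is. The plan with $b_{k,x}=\sigma_ky_x$, $\eta=L/(N\delta)$ and $q_x=1-e^{-2\eta}$ gives $n_F(L)\le2L/\delta$, and refitted POLAR attains $n_F(L)$ asymptotically. Betting on the judge's own predictions can thus cost an unbounded factor.

## 4 Discussion

The design problem (5) gives the label cost of all three decisions. When $F$ is known, the first round of POLAR decides with high probability, so choosing prompts adaptively brings no first-order gain. Nor is a random choice between designs needed for a negligible update, although it can help SOLD.

The constants in our bounds have not been optimised, and we report no experiments. We therefore make no claim that POLAR uses fewer labels than SOLD at $\alpha=0.05$ on a few thousand prompts. At a conventional fixed level, Theorem 1(c) gives the optimum up to a constant factor. The sharp constant at such a level remains open, as do the exact order of the remainder and the case of bounded $\Delta\sqrt N$.

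## Supplement: proofs

We use three standard results.

- **Minimax theorem** (Sion, 1958). For a continuous convex–concave function on two convex sets, one of them compact, infimum and supremum may be exchanged.
- **Hoeffding–Azuma and McDiarmid inequalities** (McDiarmid, 1989). A sum of $n$ martingale differences, each lying in a predictable interval of length $d$, is at least $t$ with probability at most $\exp\{-2t^2/(nd^2)\}$. The same bound holds for a centred function of $n$ independent variables that changes by at most $d$ when one variable changes.
- **Bernstein's inequality** (Boucheron et al., 2013, Chapter 2). A sum of independent variables in $[0,d]$ with mean at most $r$ exceeds its mean by $t$ with probability at most $\exp\{-t^2/(2dr+2dt/3)\}$.

Write $\kappa=1-\delta_0$ and $\ell=3+\log(1/\varepsilon)$. A superscript $+$ refers to the inflated plan.

### S1 Proofs of Propositions 1 and 2

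**Proof of Proposition 1.** Fix $y$ and condition on the history before the Poisson sample of round $j$. If $\hat D$ is wrong, some hypothesis in $K(\hat D)$ holds. By (3) and Markov's inequality, its wealth reaches $e^{L_j}$ with probability at most $\alpha2^{-j}$. Sum over $j$. ∎

**Proof of Proposition 2.** (a) Fix $\eta>0$ and one prompt, and drop $x$. We claim that
$$
\min_G\big[\mathrm{JS}_q(F,G)-\eta(1-q)\{m(F)-m(G)\}\big]=\max_{b\ \mathrm{safe}}\big[-\mathbb E_F\rho_q\{\eta(Y-b)\}\big].\tag{10}
$$
Both sides vanish if $q=1$, so let $q<1$. Write $A(y)=A_q\{\eta(y-b)\}$, $B(y)=e^{-\eta(y-b)}$ and $H=qF+(1-q)G$.

Since $qA+(1-q)B=1$, both $(qF,(1-q)G)$ and $(qHA,(1-q)HB)$ are probability distributions on two copies of the outcome space. Their Kullback–Leibler divergence is nonnegative, so
$$
\mathrm{JS}_q(F,G)\ge q\,\mathbb E_F\log A+(1-q)\,\mathbb E_G\log B=-\mathbb E_F\rho_q+\eta(1-q)\{m(F)-m(G)\}.
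$$
Equality holds if $F=HA$ and $G=HB$. It remains to find such $b$ and $G$.

On the set of $b\in[-1,1]$ with $A(-1)>0$, the function $\mathbb E_F[1/A]$ is continuous. It is at most one at $b=-1$, and at least one at $b=1$ if that point is in the set. If it equals one somewhere, take that $b$ and $H=F/A$.

Otherwise the set is $[-1,b_0)$, with $A(-1)=0$ at $b_0$, and the function stays below one on it. This forces $F(-1)=0$ and $\sum_{y\ne-1}F(y)/A(y)\le1$ at $b_0$. Take $b=b_0$, set $H(y)=F(y)/A(y)$ for $y\ne-1$, and put the remaining mass at $-1$.

In both cases $F=HA$. With $G=HB$ we have $qF+(1-q)G=H$, so $G$ is a probability distribution. This proves (10).

Sum (10) over $x$, add $\eta\gamma$ and take the supremum over $\eta>0$. Exchanging it with the minimum over $G$ gives (a).

(b) With $u=(1-q)e^{\eta b}$,
$$
\eta y-\rho_q\{\eta(y-b)\}=q\log\frac{e^{\eta y}-u}q+(1-q)\log\frac u{1-q}.
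$$
This is a sum of perspectives of the logarithm, so it is jointly concave in $(q,u)$. The constraints on $b$ become the linear constraints $(1-q)e^{-\eta}\le u\le\min\{e^{-\eta},(1-q)e^\eta\}$. Averaging $(q,u)$ within cells keeps the size and does not lower any evidence. ∎

### S2 Three lemmas

**Lemma S1 (Scaling).** *For $t\ge1$, $n_F(L)\le n_F(tL)\le t\,n_F(L)$.*

*Proof.* The first inequality is immediate. For the second, replace $(q_x,\eta,b_x)$ by $(\min\{1,tq_x\},t\eta,b_x)$. The new bet is safe because $1-tq\le(1-q)^t$. It suffices to show that $\rho_{tq}(tz)\le t\rho_q(z)$ when $tq<1$.

For $u\ge0$ we have $(1-tq)(1-e^{-tu})\le t(1-q)(1-e^{-u})$. For $u<0$ in the safe range, $a=(1-q)e^{-u}\le1$, and
$$
(1-tq)(e^{-tu}-1)\le a^t(1-e^{tu})\le ta(1-e^u)=t(1-q)(e^{-u}-1).
$$
Thus $A_{tq}(tu)$ lies between $1$ and $A_q(u)$. The claim follows from the integral in (4). ∎

**Lemma S2 (Inflation).** *Let $\varepsilon\le\kappa/4$, and let a plan of size $n$ satisfy $R_k\le(1+\varepsilon)\eta_kg_k$ for all $k\in K(D)$.*

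*(a) We have $Nv\le Cn$, so the inflated plan has size at most $(1+C\varepsilon)n$.*

*(b) For every test, prompt and outcome, $\rho^+\le\rho/(1+\varepsilon)$, $A^+\ge\varepsilon/2$ and $\rho^+\le2\eta\ell$.*

*(c) For every $L>0$, $c\min(L,N)\le n_F(L)\le16L/\Delta^2$.*

*Proof.* (a) Safety gives $(1-q)\eta(1+b)\le-(1-q)\log(1-q)\le q$. Also $\log A\le\log(1+2\eta/q)\le\sqrt{2\eta/q}$. Hence
$$
\eta y-\rho=q(\eta y+\log A)+(1-q)\eta b\le-\eta+2\eta q+q+\sqrt{2\eta q}.
$$
Take expectations and sum over $x$. The left side becomes $\eta\tau+\eta g-R$, which is at least $-(1-\kappa)\eta N-2\varepsilon\eta N$. By the Cauchy–Schwarz inequality,
$$
\kappa\eta N/2\le2\eta n+n+\sqrt{2\eta Nn}.
$$
If $n\ge\kappa N/8$, the claim follows from $v\le1$. Otherwise $a=\eta N/n$ satisfies $\kappa a/4\le1+\sqrt{2a}$, so $a\le C$ for each test.

(b) The claims are trivial if $q^+=1$. Otherwise the odds $o=q/(1-q)$ satisfy $o^+\ge(1+\varepsilon)o+\varepsilon v$. For $u$ between $0$ and $z$, put $w=1-e^{-u}$. Safety and $|z|\le2\eta$ give $-o\le w\le v$.

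The integrand in (4) is $w/(o+w)$, which has the sign of $u$, and $o^++w\ge(1+\varepsilon)(o+w)$. This proves the first claim. The second follows from $A^+=1+w/o^+\ge\varepsilon/(1+\varepsilon)$.

For $z\ge0$, (4) gives $\rho^+\le z\le2\eta$. For $z<0$, use $-\log a\le(1-a)(1-\log a)$ on $(0,1]$ and then safety:
$$
\rho^+\le-q^+\log A^+\le\ell q^+(1-A^+)=\ell(1-q^+)e^{-z}(1-e^z)\le\ell|z|\le2\eta\ell.
$$

(c) A plan with evidence at least $L$ has $2\eta N\ge\eta g\ge L$. Hence $Nv\ge\min(L,N)$, and (a) gives the lower bound.

For the upper bound we may assume that $q=16L/(N\Delta^2)\le1$. Use this $q$ for every prompt, with $b_x=0$ and $\eta=q\Delta/8$. For $|u|\le\eta$ we have $|A_q(u)-1|\le2\eta/q=\Delta/4$. The bet is therefore safe and $\rho\le\eta\Delta/2$. The evidence is at least $\eta N\Delta/2=L$. ∎

**Lemma S3 (Exponential moment).** *Let $V$ be bounded, with $V\ge e^{-a}$ and $\mathbb EV\le1$, and put $r=-\mathbb E\log V$. For $0\le s\le1/a$,*
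$$
\mathbb EV^{-s}\le\exp\{sr+(2+a)s^2r\}.
$$

*Proof.* For $u\ge-a$ we have $u^2\le(2+a)(e^u-1-u)$. This is clear for $u\ge0$, and for $u=-w<0$ it follows from $e^{-w}\ge(2-w)/(2+w)$. Thus $\mathbb E\log^2V\le(2+a)r$. Now apply $e^t\le1+t+t^2$, valid for $t\le1$, to $t=-s\log V$. ∎

### S3 Proof of Theorem 1

Condition (7) with $C_0\ge2$ gives $\varepsilon^{-2}\le\min(L,N)$, and hence $\ell\le5\min(\log L,\log N)$. Consequently,
$$
\varepsilon^2L\ge C_0^2\ell^2/25,\qquad\varepsilon^2N\Delta^2\ge C_0^2\,\ell\log N/5\ge C_0^2\ell^2/25.\tag{11}
$$
We take $C_0$ large and $\varepsilon_0$ small. The next lemma supplies the small family of null distributions.

**Lemma S4 (Covering).** *Let $\varepsilon\le1/2$ and $|K|\le2$. Let $Q$ and $\mathcal A_k$, $k\in K$, be compact convex subsets of Euclidean spaces. On each $\mathcal A_k\times Q$, let $\phi\ge0$ and $\psi\in[0,2/\varepsilon]$ be continuous and affine in $q$, with $\phi$ convex and $\psi$ affine in $a$. Suppose that each $\mathcal A_k$ has a point $a^0$ at which both functions vanish for all $q$.*

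*Suppose also that every $q\in Q$ admits $k$ and $a\in\mathcal A_k$ with $\phi(a,q)\le1\le\psi(a,q)$. Then there is a family of at most $C\varepsilon^{-10}$ pairs $(k,a)$ such that, for every $q\in Q$, some member has $\phi(a,q)\le1+\varepsilon$ and $\psi(a,q)\ge1-\varepsilon$.*

*Proof.* Let $M=\lceil2/\varepsilon^2\rceil$. For a vector $(i_k)\in\{0,\dots,M\}^K$, put
$$
f_k=\phi+i_k\varepsilon(1-\psi),\qquad h_k(q)=\min_{a\in\mathcal A_k}f_k(a,q).
$$
Each $h_k$ is continuous and concave, and $\min_kh_k\le1$ on $Q$. By the minimax theorem there are probability weights $w_k$ with $\sum_kw_kh_k\le1$ on $Q$. A second application gives points $a_k\in\mathcal A_k$ with $\sum_kw_kf_k(a_k,q)\le1$ for all $q\in Q$. Let $\mathcal B_k$ consist of $a^0$ and the points $a_k$ obtained from all vectors $(i_k)$. It has at most $(M+1)^2+1$ elements.

Our family consists of the pairs $(k,(1-t)a+ta')$ with $a,a'\in\mathcal B_k$ and $t\in\{0,1/M,\dots,1\}$. It has the stated size.

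Fix $q$. We claim that, for some $k$, every $i\in\{0,\dots,M\}$ admits $a^i\in\mathcal B_k$ with
$$
\phi(a^i,q)+i\varepsilon\{1-\psi(a^i,q)\}\le1.\tag{12}
$$
Otherwise each $k$ would have an index $i_k$ at which (12) fails throughout $\mathcal B_k$. This contradicts the construction for the vector $(i_k)$.

For $i=0$ use the given point $a^0$, and write $\psi_i=\psi(a^i,q)$. Then $\psi_0=0$, and (12) gives $\psi_M\ge1-\varepsilon$. Let $i\ge1$ be the first index with $\psi_i\ge1-\varepsilon$. Let $t$ be the smallest grid value for which $a=(1-t)a^{i-1}+ta^i$ has $\psi(a,q)\ge1-\varepsilon$. One grid step changes $\psi$ by at most $2/(\varepsilon M)\le\varepsilon$, so $\psi(a,q)\le1$. By convexity and (12),
$$
\phi(a,q)\le1-i\varepsilon\{1-\psi(a,q)\}+(1-t)\varepsilon(1-\psi_{i-1})\le1+\varepsilon.\qquad∎
$$

**Proof of Theorem 1(a).** Put $L'=(1-4\varepsilon)L$ and $n=(1-C_1\varepsilon)n_F(L)$, where the constant $C_1$ is chosen below and $\varepsilon_0<1/C_1$. Let $Q=\{q\in[0,1]^N:\sum_xq_x\le n\}$.

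For test $k$, consider arrays $a=(H_x,G_x)_x$ of distributions, and put $d_x=m(F_x)-m(G_x)$. Let $\mathcal A_k$ be the compact convex set of arrays with
$$
H_x\ge\varepsilon F_x,\qquad H_x\ge\varepsilon G_x,\qquad d_x\ge0,\qquad\sum_xd_x\le2g_k/\varepsilon.
$$
On $\mathcal A_k\times Q$ define the continuous functions
$$
J(a,q)=\sum_x\{q_x\mathrm{KL}(F_x\|H_x)+(1-q_x)\mathrm{KL}(G_x\|H_x)\},\qquad S(a,q)=\sum_x(1-q_x)d_x.
$$
Both are affine in $q$ and vanish at $a^0=(F_x,F_x)_x$. In $a$, the first is convex and the second is affine.

*Step 1: every $q\in Q$ admits $k$ and $a\in\mathcal A_k$ with $J\le L'$ and $S=(1+4\varepsilon)g_k$.* By compactness and continuity, we may assume that $q$ has positive coordinates. Form $q'$ by raising to one every coordinate above $1-\varepsilon$. Its size is at most $n/(1-\varepsilon)$.

Suppose that each test had a bet, safe for $q'$, with $(1+6\varepsilon)\eta g-R\ge L'$. By Lemma S2, inflation by $6\varepsilon$ would give a plan of size at most $(1+C\varepsilon)n$ with evidence at least $L'/(1+6\varepsilon)$. Lemma S1 would then give $n_F(L)\le(1+C\varepsilon)n$. This is false when $C_1$ is large enough.

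For some $k$, Proposition 2(a) with $\gamma=(1+6\varepsilon)g_k$ therefore provides $G$ such that, with $H_x=q'_xF_x+(1-q'_x)G_x$,
$$
J(a,q')\le L',\qquad S(a,q')\ge(1+6\varepsilon)g_k.
$$
Wherever $q_x'=1$ or $d_x<0$, replace $(H_x,G_x)$ by $(F_x,F_x)$. This preserves both inequalities. Next replace $a$ by $ta+(1-t)a^0$, with $t$ chosen so that $S(a,q')=(1+4\varepsilon)g_k$. By convexity, $J(a,q')\le L'$ still holds.

We check that $a\in\mathcal A_k$. Since $t\le(1+4\varepsilon)/(1+6\varepsilon)\le1-\varepsilon$, we have $H_x\ge\varepsilon F_x$. The identity $H_x=q'_xF_x+(1-q'_x)G_x$ is preserved, and $1-q'_x\ge\varepsilon$ wherever $G_x\ne F_x$. Hence $H_x\ge\varepsilon G_x$ and $\sum_xd_x\le2g_k/\varepsilon$. Finally, $J$ and $S$ take the same values at $q$ and $q'$, because $a$ agrees with $a^0$ wherever these designs differ.

*Step 2: a small family.* Apply Lemma S4 with $\phi=J/L'$ and $\psi=S/\{(1+4\varepsilon)g_k\}$. We obtain at most $C\varepsilon^{-10}$ pairs $(k,a)$ such that, for every $q\in Q$, one of them has
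$$
J(a,q)\le(1+\varepsilon)L',\qquad S(a,q)\ge(1+2\varepsilon)g_k.\tag{13}
$$
Let $\xi\in\{0,1\}^N$ indicate the prompts that the procedure labels. If $T\le n$, then $\xi\in Q$. The event that $D$ is declared with $T\le n$ is therefore covered by the events $E_{k,a}$ that $D$ is declared and (13) holds at $q=\xi$.

*Step 3: change of measure.* Fix $(k,a)$. Define a law $\tilde P$ by running the procedure and drawing each outcome from $F_x$ when it is first requested. After the procedure stops, draw each remaining outcome from $G_x$. Then $\tilde P(E_{k,a})=\Pr_F(E_{k,a})$.

Let $P_H$ be the law under which the outcomes are independent with distributions $H_x$. Given the random seed of the procedure, $\xi$ is a function of the outcome vector. Hence
$$
U=\log\frac{d\tilde P}{dP_H}=\sum_{\xi_x=1}\log\frac{F_x(Y_x)}{H_x(Y_x)}+\sum_{\xi_x=0}\log\frac{G_x(Y_x)}{H_x(Y_x)}.
$$
Under $\tilde P$ the outcomes are revealed in $N$ steps, and the distribution used at each step is predictable. The conditional means sum to $\tau+g-S(a,\xi)$. The Hoeffding–Azuma inequality and (13) give
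$$
\tilde P\Big(E_{k,a},\ \sum_xY_x\ge\tau\Big)\le e^{-2\varepsilon^2N\Delta^2}.
$$

At each step apply Lemma S3 conditionally, with $s=\varepsilon/\ell$, to $V=H_x(Y_x)/F_x(Y_x)$ or $V=H_x(Y_x)/G_x(Y_x)$. These variables are at least $\varepsilon$ and have conditional mean at most one. It follows that $\exp[s\{U-(1+\varepsilon)J(a,\xi)\}]$ has expectation at most one. Since $(1+\varepsilon)^2L'\le(1-2\varepsilon)L$,
$$
\tilde P\{E_{k,a},\ U>(1-\varepsilon)L\}\le e^{-\varepsilon^2L/\ell}.
$$

On the rest of $E_{k,a}$, the decision is wrong and $U\le(1-\varepsilon)L$. A wrong decision has $P_H$-probability at most $e^{-L}$, so this part has $\tilde P$-probability at most $e^{-\varepsilon L}$.

By (11), $\Pr_F(E_{k,a})\le3e^{-C_0^2\ell/25}$. The sum over the family is at most $\varepsilon$ when $C_0$ is large, which proves the first claim.

A decision other than $D$ is either wrong or accompanied by $|\theta-\mu|\ge\Delta$. Its probability is at most $\alpha+2e^{-N\Delta^2/2}\le2\varepsilon$. Thus $\Pr_F(T>n)\ge1-\varpi-3\varepsilon$, which proves the second claim. ∎

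For the upper bound, consider one round of POLAR. Let $\hat g$ and $\hat R^+$ be the margin and the inflated loss under $\hat F$, and put $R_y=\sum_x\rho_{q_x^+}\{\eta(y_x-b_x)\}$. Call $y$ *regular* for the round if, for each test in $K(\hat D)$,
$$
\sum_x\{y_x-m(\hat F_x)\}\ge-\varepsilon\hat g/8,\qquad R_y\le\hat R^++\varepsilon\eta\hat g/8.\tag{14}
$$

**Lemma S5 (One round).** *Let $\varepsilon\le\kappa/4$. Given a regular $y$ and the history before the Poisson sample, the round fails to decide with probability at most $2\exp\{-\varepsilon^2\min(L/\ell,N\hat\Delta)/384\}$.*

*Proof.* Lemma S2(b) and the choice of the plan give $\eta\hat g-\hat R^+\ge L_j+\varepsilon\eta\hat g/2$. By (14),
$$
\eta\Big(\sum_xy_x-\tau\Big)-R_y\ge L_j+\varepsilon\eta\hat g/4,\qquad R_y\le2\eta\hat g.
$$
By (3), the test can fail only if $-\sum_x\log V_x>R_y+\varepsilon\eta\hat g/4$. Each $V_x$ is at least $\min(\varepsilon/2,e^{-2\eta})$. Lemma S3 with $s=\varepsilon/\{16(\ell+2\eta)\}$ and Markov's inequality bound the probability of failure by
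$$
\exp\{-s\varepsilon\eta\hat g/4+2(\ell+2\eta)s^2\eta\hat g\}=\exp\Big\{-\frac{\varepsilon^2\eta\hat g}{128(\ell+2\eta)}\Big\}.
$$
Use $\eta\hat g\ge L$ and $\hat g\ge N\hat\Delta$, and sum over at most two tests. ∎

**Proof of Theorem 1(b).** For one round and one test, the first condition in (14) fails with probability at most $e^{-\varepsilon^2N\Delta^2/128}$. The summands of $R_Y$ lie in $[0,2\eta\ell]$ and have total mean $\hat R^+\le\eta g$. By Bernstein's inequality, the second condition fails with probability at most $e^{-\varepsilon^2N\Delta/(320\ell)}$.

By (11) and $\Delta\le1$, the vector $Y$ is regular for all $N$ rounds except with probability $N^{-2}$. Since $T\le N$, this exception contributes at most $1/N\le C\varepsilon\,n_F(L)$ to $\mathbb E_F[T]$, by Lemma S2(c).

Condition on a vector that is regular for all rounds. Each round fails with probability at most $\varepsilon$, by Lemma S5 and (11). By Lemmas S1 and S2, round $j$ has expected size at most $(1+C\varepsilon)(1+j/L)n_F(L)$. The conditional expectation of $T$ is therefore at most
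$$
\sum_{j\ge1}\varepsilon^{j-1}(1+C\varepsilon)(1+j/L)\,n_F(L)+N\varepsilon^N\le(1+C\varepsilon)\,n_F(L),\tag{15}
$$
where we used $1/L\le\varepsilon$ and $N\varepsilon^N\le\varepsilon$. Proposition 1 and part (a) give the statement about $T^\star$. ∎

**Proof of Theorem 1(c).** Decrease $\varepsilon_0$ so that the relative error in (b) is at most $1/2$. If $\Delta\sqrt N/\log N$ exceeds a large constant, there is a constant $\alpha_0$ such that (7) holds with $\varepsilon=\varepsilon_0$ for all $\alpha\le\alpha_0$. This proves the claim for these levels.

Let $\alpha_0<\alpha\le1/3$. Run a procedure of level $\alpha$ a constant number of times with independent seeds, and report the most frequent decision. For every fixed $y$, Hoeffding's inequality shows that the error probability is then at most $\alpha_0$. Hence
$$
T^\star(F,\alpha)\le T^\star(F,\alpha_0)\le C\,T^\star(F,\alpha).
$$
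By Lemma S1, the values of $n_F$ at the two levels also differ by at most a constant factor. ∎

### S4 Proof of Theorem 2

**Lemma S6 (Stability).** *If $\varepsilon\le\kappa/4$ and $\omega=\omega(F,F')\le\varepsilon\Delta/(16\ell)$, then $F'$ has the same decision as $F$, and $n_{F'}(L)\le(1+C\varepsilon)n_F(L)$ for every $L>0$.*

*Proof.* The average means differ by at most $2\omega<\Delta$, so the decisions agree. Inflate any plan with evidence at least $L$ under $F$. By Lemma S2(b), its evidence under $F'$ is at least
$$
\eta g-2\eta N\omega-\frac R{1+\varepsilon}-2\eta\ell N\omega\ge\frac{\eta g-R}{1+\varepsilon}\ge\frac L{1+\varepsilon}.
$$
Apply Lemmas S2(a) and S1. ∎

**Proof of Theorem 2.** (a) Fix $y$. Let $\Pi$ and $\hat\Pi$ be the joint distributions of cell and outcome in the pool and in one pilot. Changing the cell marginal of $\hat\Pi$ to that of $\Pi$ moves it by at most $\mathrm{TV}(\hat\Pi,\Pi)$. Hence $\omega(\hat F,F^y)\le\|\hat\Pi-\Pi\|_1$.

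There are at most $3\varepsilon^{-2}$ categories and at least $\varepsilon^{-7}$ draws, so this norm has expectation at most $\sqrt3\,\varepsilon^{5/2}$. By McDiarmid's inequality, $\omega(\hat F,F^y)\le3\varepsilon^{5/2}$ except with probability $\exp(-\varepsilon^{-2}/2)\le\varepsilon^3$. Call such a pilot accurate.

For large $\Lambda$, an accurate pilot has $\hat\Delta\ge\varepsilon$ and $\omega=\omega(\hat F,F^y)\le\varepsilon^2/(16\ell)$. The plan is constant on cells, so $R_y$ equals the inflated loss under $F^y$ and is at most $\hat R^++2\eta\ell N\omega$. The first sum in (14) is at least $-2N\omega$. Thus $y$ is regular. By Lemma S5, each round fails with probability at most $\varepsilon$, allowing for inaccurate pilots.

After an accurate pilot, Lemmas S1, S2 and S6 bound the expected size of round $j$ by $(1+C\varepsilon)(1+j/L)n_{F^y}(L)$. After any pilot, the skipping rule and Lemma S2(c) bound it by
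$$
\min(N,CL_j/\varepsilon^2)\le C(1+j/L)\Lambda/\varepsilon^2.
$$
The pilot itself costs at most $2\varepsilon\Lambda$, and $\Lambda\le Cn_{F^y}(L)$. The expected cost of round $j$, if it is reached, is therefore at most $(1+C\varepsilon)(1+j/L)n_{F^y}(L)$. Sum as in (15).

(b) Each count of a cell and an outcome has variance at most its mean. By the Cauchy–Schwarz inequality, $\mathbb E_F\,\omega(F^Y,\bar F)\le N^{-3/8}$. Changing one outcome changes this distance by at most $1/N$, so it is at most $2N^{-1/4}$ except with probability $e^{-2\sqrt N}$. The exception contributes $o(1)$ labels.

Outside the exception, $\omega(F^Y,F)\to0$ uniformly. Part (a) then applies, and Lemma S6 with an arbitrarily small fixed parameter gives $n_{F^Y}(L)\le\{1+o(1)\}n_F(L)$. Hence $\mathbb E_F[T]\le\{1+o(1)\}n_F(L)$. Proposition 1 and Theorem 1(a) give $\mathbb E_F[T]\ge T^\star(F,\alpha)\ge\{1-o(1)\}n_F(L)$. ∎

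### S5 Proof of Proposition 3

Fix a test. Let the design $r_i$, with bet $\lambda_i$, be chosen with probability $w_i>0$. Put
$$
u_{ix}=\frac{Lw_ir_{ix}}{N\Gamma},\qquad\eta_i=\frac{Lw_i\lambda_i}{N\Gamma},\qquad b_{ix}=\tilde m_x-r_{ix}(\tilde\mu-\tau/N).
$$
Then $\sum_xb_{ix}=\tau$, and (8) equals $1+\eta_i(Y_x-b_{ix})/u_{ix}$. The restrictions on the design and the bet give $\eta_i(1+b_{ix})\le u_{ix}$.

Let $u_x=\sum_iu_{ix}$, $\eta=\sum_i\eta_i>0$, $b_x=\sum_i\eta_ib_{ix}/\eta$ and $z_x=\eta(Y_x-b_x)$. The function $u\log(1+z/u)$, taken to be zero at $u=0$, is concave and positively homogeneous on $\{u\ge0,\ z\ge-u\}$. It is therefore superadditive, and the assumption on the growth rate gives
$$
L\le\sum_x\mathbb E_F\big[u_x\log(1+z_x/u_x)\big].
$$

Set $q_x=1-e^{-u_x}$. This design is the same for all tests and satisfies (2). Let $M$ be Poisson with mean $u>0$, and put $q=1-e^{-u}$. Then
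$$
\mathbb E[(1+z/u)^M\mid M\ge1]=1+\frac{e^z-1}q,\qquad\mathbb E[M\mid M\ge1]=\frac uq.
$$
Jensen's inequality gives $q\log\{1+(e^z-1)/q\}\ge u\log(1+z/u)$. If $u_x=0$, then $b_x=-1$ and $z_x\ge0$, so the same inequality holds with an arbitrarily small positive $q_x$.

Since $\sum_xb_x=\tau$, the expected logarithm of (1) is at least $L$. Finally, truncate each $b_x$ to $[-1,1]$. This preserves safety and moves every $z_x$ towards zero, so by (4) it does not increase $R$. The resulting plan is feasible in (5), which proves the first inequality in (9). The second follows from $1-e^{-u}<u$ for $u>0$. ∎
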